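# Atomic Implementation of WSκS Guards and Exclusion Policies by Inductively Defined Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozga and Iosif describe parameterized systems by inductive rewriting rules, and their properties by formulae of WSκS. We determine which of these properties the systems themselves can test or enforce, when finite-state coordinators may be added but every action must remain a single interaction. A WSκS guard can be tested, with both answers and under arbitrary state changes, if and only if its minimal tree automaton satisfies a decidable abelian-group condition. A subset-closed WSκS exclusion policy can be enforced without blocking any safe move if and only if its minimal violations have bounded size, one move creates boundedly many of them, and it encodes no unbounded order. This is decidable as well. Both results hold for every branching degree κ. In the positive cases, one can compute rewriting rules that use only modular counters and lookup tables.

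## 1 Introduction

An architecture restricts the joint behavior of a set of components so that some global property holds. A language of architectures should therefore be judged by the properties it can impose, as well as by the shapes it can draw.

Bozga and Iosif [6] define architectures of unbounded size by inductive rules. Each system is the unfolding of a rewriting tree, and sets of configurations are written in WSκS, the weak monadic second-order logic of κ successors, over that tree. For example, the following rules attach any number of tasks to one lock:

$$
\begin{aligned}
\mathit{Star}() &\leftarrow \nu z.\ \mathit{Tasks}(z) \qquad\qquad \mathit{Tasks}(z)\leftarrow \mathit{Lock}(z)\\
\mathit{Tasks}(z) &\leftarrow \nu x.\ \langle \mathit{acq}(x)\cdot \mathit{lock}(z)+\mathit{rel}(x)\cdot \mathit{unlock}(z)\rangle(\mathit{Task}(x),\mathit{Tasks}(z))
\end{aligned}
$$

They enforce the property "at most one task is busy". The property "the writer is not busy together with a reader" is just as easy to state, and a broadcast, as in the interaction logic of [5], enforces it. The rules of [6] have no broadcast, a limitation pointed out there. They do allow arbitrarily many auxiliary components, wired in recursive patterns. Can these make up for it?

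In this paper we ask which WSκS properties inductively defined architectures can test, and which they can enforce. We require implementations to be *atomic*: each action is one interaction, and there are no silent steps.

Expressiveness results for synchronization go back to work on semaphores and Petri nets [11, 13]. Broadcast has been separated from rendez-vous in process calculi [8] and in parameterized systems [3]. Iosif, Sangnier and Villani [12] translate dense grammar-defined networks into sparse ones, replacing each interaction by a sequence of routing steps. These works concern particular primitives. We know of no earlier characterization of the properties that inductively defined architectures can implement.

Testing a property of a changing tree is also the *dynamic membership* problem, usually studied on random-access machines [10, 2]. For trees, Amarilli, Barloy, Jachiet and Paperman [1] characterize constant update time, assuming a neutral letter and a hardness hypothesis. Our model has neither pointers nor unbounded counters, so the answer is different, and it needs neither assumption.

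The closest work in technique is that of Nešetřil, Ossona de Mendez, Pilipczuk, Rabinovich and Siebertz [14]. They use Colcombet's factorization theorem [7] to encode graphs of bounded rank-width without large half-graphs in graphs of bounded tree-width. We use the same theorem, together with a telescoping argument that applies to relations of any arity and to properties of whole configurations. Circuits in which each input influences few gates are used for aggregate queries on sparse databases in [16].

To see what can be done, let tasks come in pairs, and allow two tasks to be busy together only if they are partners. If $N$ tasks and $N'$ complete pairs are busy, there are $\binom N2-N'$ violations. Starting from a safe configuration, one more busy task creates at most two violations. It therefore suffices to know their number modulo 3, and a coordinator storing $N$ and $N'$ modulo 3 enforces the policy.

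We show that nested counting of this kind is all that atomic implementations can do.

- A WSκS guard can be monitored, with both answers and under arbitrary state changes, exactly when it is *abelian* (Theorem 1). Otherwise, with boundedly many states per component, tree-width $\Omega(\sqrt{\log n})$ is necessary on some instances of size $n$. Tree-width $O(\log n)$ is always sufficient.
- A subset-closed WSκS policy can be enforced without blocking a safe move exactly when it avoids three combinatorial obstructions (Theorem 2). Readers and writers exhibit one of them, so broadcast cannot be encoded atomically.

## 2 Networks and Specifications

A *network* has finitely many components, each with a finite set of states and an initial state, and finitely many labeled *interactions*. An interaction has a set of participants, with a pre-state and a post-state for each. It is enabled when all participants are in their pre-states, and it moves them to their post-states. A *run* is a sequence of interactions that can be fired from the initial states. The *communication graph* joins any two participants of a common interaction. The *width* of the network is the tree-width of this graph.

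Following [6], a *specification* $\mathcal R$ consists of a start predicate without parameters and finitely many rules

$$\mathsf A(x_1,\dots,x_k)\leftarrow \nu y_1\dots\nu y_m.\ \langle\Gamma\rangle(\mathsf t_1,\dots,\mathsf t_n).$$

Each $\mathsf t_i$ is either a predicate atom or an atom that instantiates a variable as a component of a given finite-state type. The set $\Gamma$ lists interactions between the variables. As in [6], every bound variable is instantiated exactly once in each unfolding.

Each rewriting tree thus defines a network. These networks have bounded width: the components denoted by the variables at each node form the bags of a tree decomposition.

Fix a specification $\mathcal R$ with at most $\kappa$ predicate atoms per rule. As in [6], we take it to have at most one instance atom per rule and identify components with nodes. A node without an instance is treated as a component with one state.

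A second specification $\mathcal R'$ *annotates* $\mathcal R$ if each of its rules is marked with a rule of $\mathcal R$, and reading off the marks maps its rewriting trees onto those of $\mathcal R$. Each rule of $\mathcal R'$ designates a variable that stands for the node, and it may create further components.

A *configuration* assigns a state to every node. A *guard* is a WSκS formula that speaks of a rewriting tree and a configuration. Equivalently [15], it is a complete deterministic bottom-up automaton that reads a rule and a state at each node and accepts only rewriting trees.

Let $\mathcal A$ be such an automaton, with state set $Q$. A *context* is a tree labeled by rules, with one hole. Each configuration of a context $C$ induces a map $Q\to Q$. Write $E(C)$ for the set of these maps. Then $E(CC')=E(C)E(C')$, where $fg$ means $f\circ g$. The sets $E(C)$ form a finite semigroup, computable by a subset construction.

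## 3 The Monitoring Problem

A monitor is told about every change of state and must always be able to say whether the guard holds. It may assume nothing about the order of the changes.

**Definition 1.** A *monitor* for a guard $\varphi$ on a rewriting tree $T$ is a network whose components include the nodes of $T$. Each interaction is labeled $\mathit{yes}$, $\mathit{no}$ or $\mathit{set}(x,s)$. In the last case $s$ is a state of the node $x$ in $\mathcal R$, and $x$ is a participant. A run induces a configuration, obtained by applying its assignments to the initial one. After every run:

- every label $\mathit{set}(x,s)$ is enabled;
- $\mathit{yes}$ is enabled iff the induced configuration satisfies $\varphi$;
- $\mathit{no}$ is enabled iff it does not.

**Definition 2.** An automaton is *abelian* if, for every context $C$ with $E(C)E(C)=E(C)$ and every idempotent $e\in E(C)$, the monoid $eE(C)e$ is an abelian group. A guard is abelian if its minimal automaton is.

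This condition is decidable by inspecting the finitely many sets $E(C)$.

**Example 1.** The guard "an even number of tasks are busy" is abelian, and "no task is busy" is not. The guard "an even number of ancestor–descendant pairs are busy" is abelian on chains, where it depends only on the number of busy tasks modulo 4. On binary trees it is not abelian: in a comb, it matters whether a busy spine node lies above or below a busy leaf. ∎

### 3.1 A Lower Bound for Non-Abelian Guards

The first lemma is a quantitative form of the quasi-wideness of graphs of bounded tree-width. The use of sunflowers for this purpose is from [4]. We write $N[B]$ for $B$ together with its neighbors.

**Lemma 1.** *Let $B_1,\dots,B_n$ be disjoint sets of at most $b$ vertices in a graph of tree-width at most $w$, and let $k=b(w+1)$. Suppose that*

$$n\ge (k+1)!\,\big(k+(2k^3+1)m\big)^{k+1}.$$

*Then there are a set $H$ of at most $k$ vertices and $m$ of the sets $B_i$, all disjoint from $H$, such that the sets $P_i=N[B_i]\setminus H$ are pairwise disjoint and non-adjacent.*

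*Proof.* Add edges and order the vertices so that the later neighbors of each vertex form a clique of size at most $w$. Let $V_i$ consist of $B_i$ and the later neighbors of its vertices, so that $|V_i|\le k$.

Pad each $V_i$ with private dummy elements to size $k+1$. The sunflower lemma [9] gives $k+(2k^3+1)m$ indices whose sets $V_i$ pairwise intersect in the same set $H$. Discard the at most $k$ indices for which $B_i$ meets $H$.

Draw an arc $j\to i$, for $i\neq j$, if some vertex of $V_i\setminus H$ is reachable from $B_j$ in at most three steps to later neighbors. At most $k^3$ vertices are so reachable, and the sets $V_i\setminus H$ are disjoint. Hence out-degrees are at most $k^3$, and the underlying graph is $(2k^3+1)$-colorable. Choose $m$ indices with no arcs between them.

If $P_i$ and $P_j$ meet or are adjacent, some path of at most three edges joins $B_i$ to $B_j$ and avoids $H$. Take a shortest one in the enlarged graph. No inner vertex precedes both its neighbors, so the path rises to a peak and then falls. One of the two sides has at most one edge. This gives an arc between $i$ and $j$, a contradiction. ∎

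We call $H$ the *hub* and the sets $P_i$ the *zones*. In a network, the participants of an interaction form a clique. Consequently:

> (∗) An interaction with a participant in $B_i$ touches only $H\cup P_i$. Every interaction touches at most one zone.

**Lemma 2.** *If $\varphi$ is not abelian, there are rewriting trees $T_n$ with $\Theta(n)$ nodes such that every monitor on $T_n$, of width at most $w\geq1$ and with at most $d\ge2$ states per component, satisfies $\log n=O(w^2\log d)$.*

*Proof.* Let $C$ and $e$ violate Definition 2. If the finite monoid $eE(C)e$ is not a group, it contains an idempotent $f\ne e$. Otherwise it contains $f,g$ with $fg\ne gf$.

By minimality, there are a context $C_0$ and a tree $t$, with fixed configurations, that distinguish $e$ from $f$ in the first case and $fg$ from $gf$ in the second. Let $T_n=C_0C^nt$ for $n\geq2$. Some configuration of $T_n$ is accepted, so it is a rewriting tree.

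Let the *block* $B_i$ consist of the nodes of the $i$-th copy of $C$. By $\mathit{set}$ interactions, a block can be given any value in $E(C)$. Put $k=|C|(w+1)$ and $m=5d^{2k}$. The threshold of Lemma 1 is then $2^{O(w^2\log d)}$. Suppose that $n$ reaches it, and select $m$ blocks by that lemma. First give $C_0$ and $t$ their fixed configurations, and give all blocks the value $e$.

*Case 1: $f\neq e$ is idempotent.* Give all selected blocks the value $f$. Then reset them to $e$, one after another, and end with an answer $\tau$.

Consider the $m+1$ moments before, between and after these resets. The hub has the same state at two of the first $d^k+1$ moments, and also at two of the last $d^k+1$. This gives two segments of the run that reset disjoint, nonempty sets of blocks.

By (∗), for one of these segments $\tau$ touches none of the corresponding zones. Delete that segment. By (∗) again, what remains is a run that ends with $\tau$. But the product of the blocks is now $f$ instead of $e$, so the answer is wrong.

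*Case 2: $fg\ne gf$.* For each selected $i$, fix a continuation $\alpha_i$ that gives $B_i$ the value $f$. Keep $5d^k$ blocks whose $\alpha_i$ leave the hub in the same state.

For each remaining $j$, fix a sequence $\beta_j$ that gives $B_j$ the value $g$ after some remaining $\alpha_i$ with $i\ne j$. By (∗), $\beta_j$ can follow every such $\alpha_i$. Keep five blocks whose $\beta_j$ leave the hub in the same state, and number them $1,\dots,5$ from the top.

Let $\tau$ be an answer enabled after $\alpha_2\beta_3$, where the product is $fg$.

- If $\tau$ touches $P_2$, it misses $P_1$ and $P_3$, so it is enabled after $\alpha_2\beta_1$.
- Otherwise it misses $P_2$ and some $P_i$ with $i\in\{4,5\}$, so it is enabled after $\alpha_i\beta_3$.

In both situations the product is $gf$, so the answer is wrong. ∎

### 3.2 Circuits for Abelian Automata

Fix an automaton $\mathcal A$, not necessarily minimal, and a tree. Let $\mathrm{val}(x)$ be the automaton state reached at the node $x$. Let $D(x)$ be the set of its possible values over all configurations. We write $x<y$ if $x$ is a proper ancestor of $y$. In that case $E(x,y)$ denotes $E(C)$, for the context $C$ with root $x$ and hole at $y$.

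A *region* $U$ is a nonempty connected set of nodes. Its *exits* are the children of its nodes that lie outside it. Its *inputs* are the state of each node of $U$ and a value in $D(y)$ for each exit $y$. Every assignment to the inputs comes from a configuration of the tree, and it determines $\mathrm{val}$ on $U$.

**Definition 3.** A *circuit* on a region is an acyclic circuit over its inputs, with two kinds of gates.

- A *table gate* applies an arbitrary function to its arguments.
- A *sum gate* adds any number of distinct arguments in a finite abelian group.

The *territory* of an input is its node. Each gate has a territory too. This is a nonempty connected set of nodes and exits that contains the territories of its arguments.

The *load* is the largest number of gates whose territories share a node. The *cost* is the maximum of the load, the number of values of a gate, and the number of arguments of a table gate.

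Freezing inputs to constants raises the cost by at most one.

Circuits can also be *stacked*. Take a circuit of cost $c$ on $U$, and feed some of its exits $y$ by circuits of cost at most $c'$ on regions with top node $y$. Add each lower region and its exits to all territories of the upper circuit that contain its top node. The result has cost at most $c+c'$.

We use the following theorem.

**Colcombet's theorem [7].** *For each finite semigroup there is a number $h$ with the following property. Let $\mu(x,y)$ be elements of the semigroup, given for the pairs $x<y$ of a tree, such that $\mu(x,z)=\mu(x,y)\mu(y,z)$. Then the nodes can be given levels in $\{1,\dots,h\}$ so that*

$$\mu(x,y)\,\mu(x',y')=\mu(x,y)$$

*whenever $x<y$ and $x'<y'$ lie on one branch, all four nodes have the same level, and no node of greater level lies between any two of them.*

The next lemma extracts what we need from the classical structure theory of completely simple semigroups.

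**Lemma 3.** *Let $S$ be a semigroup of maps $Q\to Q$ such that $SS=S$ and $eSe$ is an abelian group for each idempotent $e\in S$. The union of the images of the maps of $S$ splits into classes, each mapped into itself by $S$. For each class $O$ there are an abelian group $A$ with $|A|\le|Q|$ and a map $\psi:O\to A$ such that, for all $f,g\in S$:*

1. *$\psi$ is injective on $O\cap\operatorname{Im}g$;*
2. *$\psi(f(q))-\psi(q)$ has the same value for all $q\in O\cap\operatorname{Im}g$.*

*Proof.* Call the size of the image of a map its rank. If $e$ is idempotent and $f\in S$, then $efe$ is invertible in $eSe$, so $\operatorname{rank}f\ge\operatorname{rank}e$.

Conversely, every $f\in S$ is a product of $|S|+1$ elements. Two prefixes of this product are equal, say $g=gg'$. Then $f$ factors through an idempotent power of $g'$. Hence all elements of $S$ have the same rank.

Fix an idempotent $e$ and let $I=\operatorname{Im}e$. Equality of ranks implies that $g(I)=\operatorname{Im}g$ and that $e$ is injective on $\operatorname{Im}g$, for every $g\in S$.

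The abelian group $G=eSe$ permutes $I$. Put two states in the same class if their images under $e$ lie in the same orbit of $G$. If $q=g(a)$ with $a\in I$, then

$$e(q)=(ege)(a)\qquad\text{and}\qquad e(f(q))=(efge)(a).$$

Both lie in the orbit of $a$, so $S$ preserves the classes.

Identify the orbit of a class with the quotient $A$ of $G$ by a stabilizer, so that $G$ acts by translations. Let $\psi(q)=e(q)$. Then (1) holds. The quantity in (2) is the difference between the translations $efge$ and $ege$, which does not depend on $a$. ∎

**Lemma 4.** *If $\mathcal A$ is abelian, there is a constant $c$ such that, on every tree, the value of the root is computed by a circuit of cost at most $c$.*

*Proof.* Apply Colcombet's theorem to $\mu(x,y)=E(x,y)$. We prove by induction on $\ell$ that, in a region whose nodes have level at most $\ell$, the value of the top node has a circuit of bounded cost. Here "bounded" means bounded in terms of $\mathcal A$ and $\ell$. For $\ell=0$ there are no such regions.

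Let $U$ be such a region, with $\ell\geq1$. Call its nodes of level $\ell$ *cut nodes*. Let $U_x$ be the part of $U$ in the subtree of $x$.

A region inside $U$ is *shallow* if each of its downward paths has at most three cut nodes. It then consists of at most seven layers of pieces, each piece being a single node or a region of levels below $\ell$. By induction and stacking, the value of its top node has a circuit of bounded cost.

*Step 1: a weaker goal.* Let $u$ range over the cut nodes that have exactly one cut node $u^-$ above them. It suffices to compute, on each $U_u$, a state $\hat v(u)\in D(u)$ such that

$$f(\hat v(u))=f(\mathrm{val}(u))\qquad\text{for all } f\in E(u^-,u). \tag{1}$$

Indeed, removing all the $U_u$ leaves a shallow region. Replace its exit values $\mathrm{val}(u)$ by $\hat v(u)$, one at a time. Every exit value stays in its set $D(\cdot)$, so the context from $u^-$ to $u$ always acts by a map of $E(u^-,u)$. By (1), the value at the top never changes.

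Fix $u$. Call a cut node of $U_u$ *inner* if there is a cut node below it. If $u$ is not inner, then $U_u$ is shallow and we are done. So assume that $u$ is inner.

*Step 2: a common semigroup.* Consider the sets $E(x,y)$ for cut nodes $x<y$ in $\{u^-\}\cup U_u$, and let $E_0=E(u^-,u)$. Each such pair lies on a branch with $u^-$ and $u$. Thus each of these sets $E$ satisfies $EE_0=E$ and $E_0E=E_0$. For any two of them, even on different branches,

$$EE'=EE_0E'=EE_0=E.$$

Their union $S$ is therefore a semigroup with $SS=S$. If $e\in E$ is idempotent, then $eS\subseteq E$, so $eSe=eEe$. This is an abelian group, because $EE=E$ and $\mathcal A$ is abelian. Hence Lemma 3 applies to $S$.

*Step 3: a single class.* The value of an inner node lies in the image of a map of $S$. For an inner node other than $u$, a map of $S$ sends this value to $\mathrm{val}(u)$. So, under each assignment, the values of all inner nodes lie in one class.

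If two inner nodes are incomparable, their values depend on disjoint sets of inputs. The class is then the same for all assignments.

Otherwise the inner nodes form a chain. Let $z$ be its lowest node, so that $U_z$ is shallow. For each $q\in D(z)$, we build a separate circuit, in which the inputs of $U_z$ are frozen to an assignment giving $\mathrm{val}(z)=q$. A table gate then selects among these at most $|Q|$ circuits, according to the true value of $z$.

In both cases we may assume that inner nodes always take values in one class $O$. Let $\psi:O\to A$ be given by Lemma 3.

*Step 4: telescoping.* The *successors* of an inner node are the nearest inner nodes below it. For each inner $x$, put

$$\Delta(x)=\psi(\mathrm{val}(x))-\sum_{y\text{ successor of }x}\psi(\mathrm{val}(y)).$$

Summing over all inner nodes gives

$$\psi(\mathrm{val}(u))=\sum_{x}\Delta(x). \tag{2}$$

Let $y$ be a successor of $x$, and $z$ a successor of $y$. We claim that $\Delta(x)$ does not depend on the inputs of $U_z$. Fix all other inputs. Then $\mathrm{val}(y)=g(\mathrm{val}(z))$ and $\mathrm{val}(x)=f(\mathrm{val}(y))$ for fixed $f,g\in S$. By Lemma 3(2), the difference $\psi(\mathrm{val}(x))-\psi(\mathrm{val}(y))$ is constant. The other successors of $x$ are unaffected. This proves the claim.

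Let the *window* $W_x$ be $U_x$ with all these $U_z$ removed. Freeze each new exit $z$ to its value under one reference assignment. By the claim, evaluating the terms of $\Delta(x)$ inside the frozen window gives the true $\Delta(x)$, although the individual terms may change.

A downward path in $W_x$ has at most three cut nodes: $x$, a successor of $x$, and a cut node that is not inner. So $W_x$ is shallow. Use one circuit for the value of $x$ in $W_x$. Use further circuits, on disjoint subregions, for the values of its successors.

Every node belongs to, or is an exit of, at most three windows. All these circuits together therefore have bounded load. Table gates apply $\psi$ or $-\psi$ to their outputs, and one sum gate computes (2).

Finally, let $f\in E_0$. By Lemma 3(2), the difference $\psi(f(\mathrm{val}(u)))-\psi(\mathrm{val}(u))$ does not depend on the inputs of $U_y$, for any successor $y$ of $u$. It can thus be read from the value of $u$ in the frozen window $W_u$. Together with (2), it determines $\psi(f(\mathrm{val}(u)))$, and hence $f(\mathrm{val}(u))$ by Lemma 3(1). So one table gate with two arguments can output a state $\hat v(u)\in D(u)$ satisfying (1). ∎

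### 3.3 From Circuits to Rewriting Rules

**Lemma 5.** *A circuit for $\varphi$ on $T$, with load $\lambda$ and table gates of at most $a$ arguments, yields a monitor of width at most $\lambda(a+1)$. If $\varphi$ has circuits of bounded cost on all rewriting trees, one can compute an annotation of $\mathcal R$ all of whose networks are such monitors.*

*Proof.* Create one component for each input and each gate, storing its current value. The *bag* of a node $x$ consists of:

- the input $x$;
- the gates whose territory contains $x$;
- all arguments of the table gates among these.

For each tuple of states of the bag, create one interaction $\mathit{set}(x,s)$. It sets $x$ to $s$ and updates, in topological order, the gates whose territory contains $x$. A table gate is recomputed from its arguments. A sum gate is increased by the changes of its arguments. An argument can change only if its territory contains $x$, so all the information needed is in the bag. The interactions $\mathit{yes}$ and $\mathit{no}$ read the output gate.

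A component occurs in the bags on its own territory and on the territories of the table gates that read it. The latter contain the former, so this set of nodes is connected. The bags therefore form a tree decomposition, and each has at most $1+\lambda(a+1)$ elements.

Now suppose that the cost is at most $c$. Label each node with a description of its bag, which records:

- the kind, values, operation and initial value of each entry;
- which entries have the node in their territory;
- which entries are arguments of which, and which is the output;
- which entries are shared with the bag of the parent, and in which positions.

There are finitely many labels. A WSκS formula can state that a labeling describes a circuit that computes $\varphi$ and is correctly initialized. Indeed, two entries denote the same gate iff a chain of sharings links them. A valuation of the gates is a bounded tuple of sets of nodes. Sums in a fixed finite abelian group can be checked bottom-up.

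Take a tree automaton for these labelings whose states remember the current label. Make its states predicates and its transitions rules. The parameters of a rule are the entries shared with the parent. The other entries are bound by $\nu$ and instantiated. The interactions are those determined by the label. Transitions to accepting states supply the rules of the start predicate.

A suitable $c$ can be found by search, since "every rewriting tree has such a labeling" is a WSκS sentence. ∎

**Theorem 1.** *For a specification $\mathcal R$ and a WSκS guard $\varphi$, the following are equivalent.*

1. *Some annotation of $\mathcal R$ defines only monitors for $\varphi$.*
2. *All rewriting trees $T$ have monitors with boundedly many states per component and width $o(\sqrt{\log|T|})$.*
3. *The guard $\varphi$ is abelian.*

*These conditions are decidable, and the annotation is computable when they hold. Moreover, every guard has monitors with boundedly many states per component and width $O(\log|T|)$.*

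*Proof.* A specification has finitely many component types and bounded width, so (1) implies (2). By Lemma 2, (2) implies (3). By Lemmas 4 and 5, (3) implies (1), effectively.

For the last claim, use the usual balanced decomposition. Split a tree at a centroid. Split a context at a node on the path to its hole that leaves at most half of the nodes in each of the upper and lower contexts. The pieces are single nodes, trees and contexts, and every two rounds halve their size. Give each tree or context a table gate that computes its state or its map. This circuit has load $O(\log|T|)$, and its gates have at most $\kappa+2$ arguments. Apply Lemma 5. ∎

## 4 The Enforcement Problem

Theorem 1 rules out even the guard "at most one task is busy", which a lock enforces. The difference is that a lock never has to follow the system through unsafe configurations. We now take this into account.

Let some nodes be *tasks*, with states *idle* (initial) and *busy*, and let the other nodes have one state. A configuration is identified with its set of busy tasks.

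A *policy* is a guard whose satisfying sets, called *safe*, include $\emptyset$ and are closed under subsets, on each rewriting tree. A *conflict* is a minimal unsafe set.

**Definition 4.** An *enforcer* for a policy on $T$ is a network whose components include the tasks of $T$. Each interaction is labeled $\mathit{enter}(x)$ or $\mathit{leave}(x)$ and has the task $x$ as a participant. After every run, with $X$ the resulting set of busy tasks:

- $\mathit{leave}(x)$ is enabled iff $x\in X$;
- $\mathit{enter}(x)$ is enabled iff $x\notin X$ and $X\cup\{x\}$ is safe.

A *ladder* of length $n$ consists of sets of tasks $Z,X_1,Y_1,\dots,X_n,Y_n$. The sets $Z,X_1\cup Y_1,\dots,X_n\cup Y_n$ must be pairwise disjoint and, for $i\ne j$,

$$Z\cup X_i\cup Y_j\text{ is safe}\iff i<j.$$

Consider the following conditions, with bounds uniform over all rewriting trees.

- **(a)** Conflicts have bounded size.
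- **(b)** If $X$ is safe and $x$ is a task, then $X\cup\{x\}$ contains boundedly many conflicts.
- **(c)** For each $r$, ladders made of sets of size at most $r$ have bounded length.

**Lemma 6.** *If a policy has enforcers of bounded width, with at most $d$ states per component, then it satisfies (a), (b) and (c).*

*Proof.* In each case we apply Lemma 1 to many disjoint sets of bounded size. We write $k$ for the resulting bound on the size of the hub.

(a) In a large conflict, select singletons $x_1,\dots,x_m$ with $m=d^k+1$. Let the rest of the conflict enter, followed by $x_1,\dots,x_{m-1}$. Some nonempty segment of these last steps returns the hub to the same state. By (∗), deleting it leaves a run, after which $x_m$ may enter. The two runs end in the same states on $H\cup P_m$. So $x_m$ can also enter after the original run and complete the conflict, a contradiction.

(b) Suppose that $X\cup\{x\}$ contains many conflicts. They all contain $x$, and by (a) their size is bounded. Hence many of them form a sunflower, with a core $Z\ni x$ and disjoint nonempty petals $B_i\subseteq X$. Select $m=2d^k$ petals.

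Let $Z\setminus\{x\}$ and these petals enter. Let the petals leave, one after another. Then let $x$ enter, which is allowed because $Z$ is safe. As in Case 1 of Lemma 2, we can delete the departures of a nonempty set of petals and still have a run. It ends with a conflict $Z\cup B_i$ busy, a contradiction.

(c) In a long ladder, select $m=2d^k+2$ of the sets $X_i\cup Y_i$ and renumber them in order. Let $Z$ enter. For each odd $i$, the set $Z\cup X_i$ is safe, so we can fix a continuation in which $X_i$ enters.

Two of these continuations, for $i<l$, leave the hub in the same state. The set $Y_{i+1}$ can enter after $X_i$. By (∗), it can also enter after $X_l$. But $Z\cup X_l\cup Y_{i+1}$ is unsafe, a contradiction. ∎

For the converse, we count conflicts modulo a prime $p$. The property "the busy set is a conflict" is definable in WSκS. Let $\mathcal A$ be its minimal automaton, and let $Q$ now be the set of its states from which acceptance is still possible.

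The *counting automaton* $\mathcal B_p$ has state set $\mathbb F_p^Q$. At each node it records, for every $q\in Q$, how many subsets of the busy tasks in the subtree lead $\mathcal A$ to $q$, modulo $p$. Its transitions are multilinear. Its state at the root determines the number of conflicts in the busy set, modulo $p$.

**Lemma 7.** *If a policy satisfies (a) and (c), then $\mathcal B_p$ is abelian.*

*Proof.* Let $r\ge1$ bound the size of conflicts. For a context $C$ and a set $Y$ of its tasks, let $[C,Y]$ be the matrix over $\mathbb F_p$ of the partial map that $\mathcal A$ induces on $Q$. These matrices multiply as contexts compose, and $[C,Y]=0$ if $|Y|>r$. With busy set $X$, the context acts in $\mathcal B_p$ by the matrix

$$\sum_{Y\subseteq X}[C,Y]. \tag{3}$$

Let $E=E(C)$, taken in $\mathcal B_p$, satisfy $EE=E$. Replacing $C$ by a power does not change $E$. We may thus assume that $\varepsilon=[C,\emptyset]\in E$ is idempotent.

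*The monoid $\varepsilon E\varepsilon$ is commutative.* By (3), it suffices to show that $\varepsilon[C,X]\varepsilon$ and $\varepsilon[C,Y]\varepsilon$ always commute. Suppose they do not. By minimality of $\mathcal A$, their two products are distinguished by a context $C_0$ and a tree $t$, whose busy tasks form a set $Z$.

In $C_0C^{2n+1}t$, let $X_i$ and $Y_i$ be the copies of $X$ and $Y$ in the $2i$-th copy of $C$. The statement "$Z\cup X_i\cup Y_j$ is a conflict" has one truth value for all $i<j$, and the opposite one for all $i>j$. In particular, this tree is a rewriting tree, and all these sets have size at most $r$.

By Ramsey's theorem, we can pass to arbitrarily long subsequences of indices with the following property. For all $Z'\subseteq Z$, $X'\subseteq X$ and $Y'\subseteq Y$, the safety of $Z'\cup X'_i\cup Y'_j$ depends only on whether $i<j$ or $i>j$.

Whether a set is a conflict is determined by the safety of its subsets. Hence some triple $Z',X',Y'$ distinguishes the two orders. After possibly reversing the indices, it gives a ladder. This contradicts (c).

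*Each $eEe$ is a group.* In the algebra generated by the matrices $[C,Y]$, let $J$ be the ideal generated by those with $Y\ne\emptyset$. Then $J^{r+1}=0$. By (3), all elements of $E$ are congruent to $\varepsilon$ modulo $J$.

Let $e\in E$ be idempotent and let $f\in eEe$. Then $f=e+j$, with $j=eje\in J$. For $N=p^r\geq r+1$, we get $f^N=e+j^N=e$. So $f$ is invertible in $eEe$.

*This group is abelian.* Put $\alpha=\varepsilon e$ and $\beta=(e\varepsilon e)^{N-1}e\varepsilon$. Then $\beta\alpha=(e\varepsilon e)^N=e$. Hence $f\mapsto\alpha f\beta$ is an injective homomorphism from $eEe$ to the commutative semigroup $\varepsilon E\varepsilon$. ∎

**Theorem 2.** *For a specification $\mathcal R$ and a subset-closed WSκS policy, the following are equivalent.*

1. *Some annotation of $\mathcal R$ defines only enforcers for the policy.*
2. *All rewriting trees have enforcers of bounded width, with boundedly many states per component.*
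3. *The policy satisfies (a), (b) and (c).*

*These conditions are decidable, and the annotation is computable when they hold.*

*Proof.* As before, (1) implies (2). By Lemma 6, (2) implies (3).

Assume (3). Let $K$ be the bound in (b), and take a prime $p>K$. By Lemmas 7 and 4, the guard "the number of conflicts in the busy set is divisible by $p$" has circuits of bounded cost. We may require the output gate to have the whole tree as its territory, so that it belongs to every bag.

Apply Lemma 5, and keep only two kinds of interactions:

- those that change $x$ from busy to idle, labeled $\mathit{leave}(x)$;
- those that change $x$ from idle to busy and leave the output true, labeled $\mathit{enter}(x)$.

If $X$ is safe, then $X\cup\{x\}$ contains between $0$ and $K$ conflicts. This number is divisible by $p$ exactly when $X\cup\{x\}$ is safe. The networks are therefore enforcers, which proves (1).

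It remains to decide (3). One can decide whether the sets satisfying a WSκS formula have bounded size, since their sizes are the word lengths of a computable context-free language. This decides (a).

Given (a), the conflicts in $X\cup\{x\}$ are bounded in number iff their union is bounded in size. This decides (b), and $K$ can then be found by search.

Given (a) and (b), condition (c) holds iff $\mathcal B_p$ is abelian, for a prime $p>K$. One direction is Lemma 7. Conversely, if $\mathcal B_p$ is abelian, the construction above produces enforcers, and Lemma 6 gives (c). ∎

**Example 2.** None of the three conditions follows from the other two.

| Policy | (a) | (b) | (c) | Enforceable |
|---|---|---|---|---|
| At most $k$ tasks are busy, for a fixed $k$ | ✓ | ✓ | ✓ | yes |
| Only partners are busy together | ✓ | ✓ | ✓ | yes |
| Not all tasks are busy | × | ✓ | ✓ | no |
| One writer excludes all readers | ✓ | × | ✓ | no |
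| Two cranes on a rail | ✓ | ✓ | × | no |

The third policy is the textbook rule that seats at most $n-1$ of $n$ dining philosophers. In the last one, there are tasks $a_i,b_i$ for each position $i$. At most one $a_i$ and one $b_j$ may be busy, and they may be busy together only if $i<j$.

In the first, third and fourth rows, the safety of $Z\cup X_i\cup Y_j$ depends only on the sizes of these sets and on which of them contains the writer. Condition (c) follows by the pigeonhole principle. In the second row, it follows from Lemma 6 and the enforcer described in the introduction. ∎

## 5 Conclusions and Future Work

We have given decidable characterizations of the WSκS guards, and of the subset-closed WSκS policies, that inductively defined architectures can implement atomically. Whenever finite-state coordinators of bounded width suffice, modular counters and lookup tables suffice, and the rewriting rules can be synthesized. Readers and writers fall outside this class, so adding broadcast to the language of [6] strictly increases what it can do atomically.

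Three questions remain open here. The width needed for non-abelian guards is only located between $\sqrt{\log n}$ and $\log n$. Our lower bounds do not cover implementations that take a bounded number of silent steps per action. Finally, we have not determined the complexity of the two decision problems, and the constants that come from the factorization theorem are large.

## References

1. A. Amarilli, C. Barloy, L. Jachiet, C. Paperman. Dynamic membership for regular tree languages. arXiv:2504.17536, 2025.
2. A. Amarilli, L. Jachiet, C. Paperman. Dynamic membership for regular languages. ICALP 2021.
3. B. Aminof, S. Rubin, F. Zuleger. On the expressive power of communication primitives in parameterised systems. LPAR 2015.
4. A. Atserias, A. Dawar, P. G. Kolaitis. On preservation under homomorphisms and unions of conjunctive queries. J. ACM 53(2), 2006.
5. M. Bozga, J. Esparza, R. Iosif, J. Sifakis, C. Welzel. Structural invariants for the verification of systems with parameterized architectures. TACAS 2020.
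6. M. Bozga, R. Iosif. Verifying safety properties of inductively defined parameterized systems. arXiv:2008.04160, 2020.
7. T. Colcombet. A combinatorial theorem for trees. ICALP 2007.
8. C. Ene, T. Muntean. Expressiveness of point-to-point versus broadcast communications. FCT 1999.
9. P. Erdős, R. Rado. Intersection theorems for systems of sets. J. London Math. Soc. 35, 1960.
10. G. S. Frandsen, P. B. Miltersen, S. Skyum. Dynamic word problems. J. ACM 44(2), 1997.
11. P. B. Henderson, Y. Zalcstein. A graph-theoretic characterization of the PV-chunk class of synchronizing primitives. SIAM J. Comput. 6(1), 1977.
12. R. Iosif, A. Sangnier, N. Villani. Verifying parameterized networks specified by vertex-replacement graph grammars. arXiv:2505.01269, 2025.
13. S. R. Kosaraju. Limitations of Dijkstra's semaphore primitives and Petri nets. SOSP 1973.
14. J. Nešetřil, P. Ossona de Mendez, Mi. Pilipczuk, R. Rabinovich, S. Siebertz. Rankwidth meets stability. SODA 2021.
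15. J. W. Thatcher, J. B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. Math. Systems Theory 2, 1968.
16. S. Toruńczyk. Aggregate queries on sparse databases. PODS 2020.
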